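\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[a4paper,total={6in,8.6in}]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the optimal rates for covariance kernel estimation under synchronous sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
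We give an elementary proof of the theorem of Berger and Holzmann on the supremum-norm risk of linear covariance kernel estimators, for functional data observed with noise on a common grid. Read in the order of the design points, all terms that contain observation errors form a single martingale, whose variance can be bounded by the triangle inequality. One exponential moment and one chaining lemma then replace the Hanson--Wright inequality, the theory of manageable processes and the entropy integral. The resulting bound is non-asymptotic and gives the optimal rate for any number $n$ of curves and $p$ of design points. It also gives the original bound uniformly in the bandwidth if $\log p=\mathcal O(n)$, and we show that this uniform bound is false otherwise. A short proof of the matching minimax lower bound is included.
\end{abstract}

\noindent\textit{Keywords.} Chaining, covariance kernel, exponential supermartingale, functional data, supremum norm

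\section{Introduction}

Principal components, standard deviation curves and correlation surfaces of functional data are all computed from an estimate of the covariance kernel. To interpret them at individual locations, one needs error bounds that hold uniformly over the domain. For curves recorded at finitely many noisy points, these bounds depend on whether the points are shared by all curves, as \citet{CY} showed for mean estimation in $L_2$.

For random designs, uniform rates for the covariance kernel are given by \citet{LH}, \citet{ZW} and \citet{MP}. The last of these papers smooths only above the diagonal in order to admit rough paths. For a fixed common grid, \citet{Xiao} studies penalized splines, and \citet{BHH} find the optimal uniform rate for the mean. \citet{BH} then proved that the covariance kernel, although bivariate, can be estimated at the same rate, and that this is optimal. Their theorem is an input to the analysis of principal components in \citet{HW}, and their estimator is used for two-sample inference in \citet{WH}.

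The only proof of their upper bound that we know is the original one. It estimates six stochastic terms. Two are handled by a vector-valued Hanson--Wright inequality and a discretization, two by Pollard's maximal inequality for manageable processes, and two by Dudley's entropy integral.

In this paper we give a proof with two stochastic terms, which needs none of these results. It rests on three observations. First, centering at the sample mean is an orthogonal projection, so it need not be multiplied out. Second, the estimator uses only pairs of design points $x_j<x_k$, so everything that involves the errors is one martingale in $k$. Third, the target rate is univariate, so cancellation in the index $k$ suffices, and the sum over $j$ can be bounded by absolute values.

The tools are classical, and the contribution lies in this reduction. The martingale structure of an off-diagonal quadratic form is used by \citet{Ziemann} to prove the Hanson--Wright inequality; he points to a related argument of Lata{\l}a in the appendix of \citet{BM}. Combining an exponential supermartingale with the Cauchy--Schwarz inequality is a standard device, see \citet{dlP} and the references there. Dyadic chaining goes back to Kolmogorov. For the error-free term we combine the permutation average of \citet[Section 5]{Hoeffding} with the symmetrization argument behind the theorem of \citet{JM}.

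Section \ref{sec:model} sets up the model. Section \ref{sec:rates} states the upper bound, explains a necessary correction to its original formulation, and states the lower bound. Section \ref{sec:disc} is a brief discussion, and Section \ref{sec:proofs} contains the proofs.

As for notation, $|\cdot|$ and $\ip\cdot\cdot$ are the Euclidean norm and inner product, and $\norm\cdot$ is the maximum norm of a vector or the supremum norm of a function. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the constants in the assumptions and in the class of processes. We write $a\simeq b$ if $a\lesssim b\lesssim a$.

\section{The model, the classes of processes and the estimators}\label{sec:model}

The setting is that of \citet{BH}. For $n\ge2$ and deterministic points $0\le x_1<\dots<x_p\le1$ we observe
\begin{equation}\label{eq:model}
Y_{i,j}=\mu(x_j)+Z_i(x_j)+\epsilon_{i,j},\qquad i=1,\dots,n,\quad j=1,\dots,p.
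\end{equation}
The function $\mu$ is arbitrary, and the $Z_i$ are independent copies of a centered process $Z$ with covariance kernel $\Gamma(x,y)=\E[Z(x)Z(y)]$. On the triangle $T=\{(x,y):0\le x\le y\le1\}$ we estimate $\Gamma$ by
\begin{equation}\label{eq:est}
\hat\Gamma_n(v;h)=\sum_{j<k}w_{j,k}(v)\,z_{j,k},\qquad
z_{j,k}=\frac1{n-1}\sum_{i=1}^n\big(Y_{i,j}Y_{i,k}-\bar Y_j\bar Y_k\big).
\end{equation}
Here $\bar Y_j=n^{-1}\sum_iY_{i,j}$, and the deterministic weights $w_{j,k}(v)=w_{j,k}(v;h)$ depend on a bandwidth $h$. The estimator is extended to $[0,1]^2$ by symmetry, so it suffices to take suprema over $T$.

Let $\gamma>0$, and let $\zeta$ be the largest integer strictly smaller than $\gamma$. The class $\mathcal H_T(\gamma,L)$ consists of the $\zeta$ times continuously differentiable functions $f$ on $T$ with
\[
\max_{s_1+s_2\le\zeta}\norm{D^sf}+\max_{s_1+s_2=\zeta}\,\sup_{v\ne v'}\frac{|D^sf(v)-D^sf(v')|}{\norm{v-v'}^{\gamma-\zeta}}\le L.
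\]
For $\beta_0\in(0,1]$, let $\mathcal P=\mathcal P(\gamma;L,\beta_0,C_Z)$ be the class of centered processes with $\Gamma_{|T}\in\mathcal H_T(\gamma,L)$ and
\begin{equation}\label{eq:paths}
\E[Z(0)^4]+\E[M^4]\le C_Z,\qquad\text{where }M=\sup_{x\ne y}\frac{|Z(x)-Z(y)|}{|x-y|^{\beta_0}}.
\end{equation}
Since $|x-y|\le1$, this covers all H\"older exponents $\beta\in[\beta_0,1]$ of the paths.

\begin{example}[Gaussian processes]\label{ex:gauss}
Let $\mathcal P_{\mathcal G}=\mathcal P_{\mathcal G}(\gamma;L)$ be the class of centered Gaussian processes with $\Gamma_{|T}\in\mathcal H_T(\gamma,L)$. Kolmogorov's continuity theorem states the following (\citealp[Theorem I.2.1]{RY}; for the constant see \citealp[Appendix A]{FV}). If $\lVert Z(x)-Z(y)\rVert_{L_q}\le A|x-y|^\delta$ with $q\ge2$ and $\delta\le1$, and if $0<\beta<\delta-1/q$, then $Z$ has a version whose $\beta$-H\"older constant has $L_q$ norm at most $C(q,\delta,\beta)A$.

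For $Z\in\mathcal P_{\mathcal G}$ and $\gamma_1=\min(\gamma,1)$, the increment $Z(x)-Z(y)$ is normal with variance at most $2L|x-y|^{\gamma_1}$. The theorem therefore applies with $\delta=\gamma_1/2$, $q=8/\gamma_1$ and $\beta=\gamma_1/4$. Also $\E[Z(0)^4]\le3L^2$. Up to a choice of versions, which does not affect the law of the data, we thus have $\mathcal P_{\mathcal G}\subset\mathcal P(\gamma;L,\gamma_1/4,C_Z)$ for some $C_Z=C_Z(\gamma,L)$.
\end{example}

\section{Optimal rates of convergence}\label{sec:rates}

\subsection{Upper bounds}

Fix $c>0$ and $0<h_0\le1$. We consider those $p$ for which the following assumptions hold for every $h\in(c/p,h_0]$. The constants in them do not depend on $n$, $p$ or $h$.

\begin{assumption}[Weights]\label{ass:w}
For all $v=(x,y)$ and $v'$ in $T$ and all $j<k$,
\begin{enumerate}[label=\normalfont(W\arabic*),leftmargin=12mm,itemsep=0pt]
\item $\sum_{j<k}w_{j,k}(v)Q(x_j,x_k)=Q(v)$ for each polynomial $Q$ of total degree at most $\zeta$;
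\item $w_{j,k}(v)=0$ unless $|x_j-x|\le h$ and $|x_k-y|\le h$;
\item $|w_{j,k}(v)|\le C_1(ph)^{-2}$;
\item $|w_{j,k}(v)-w_{j,k}(v')|\le C_2(ph)^{-2}\norm{v-v'}/h$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Errors]\label{ass:e}
The $\epsilon_{i,j}$ are independent of each other and of $(Z_1,\dots,Z_n)$. For some $K>0$ they satisfy $\E\exp(t\epsilon_{i,j})\le\exp(K^2t^2/2)$ for all $t\in\R$.
\end{assumption}

\begin{assumption}[Design]\label{ass:d}
For each $x\in[0,1]$, the set $J(x)=\{j:|x_j-x|\le h\}$ has at most $C_3\,ph$ elements.
\end{assumption}

The assumptions of \citet{BH} imply these. In particular, their uniform bound on the sub-Gaussian norms of the centered errors gives Assumption \ref{ass:e} by \citet[Proposition 2.5.2]{V}. Set
\[
\rho=\frac{\log(e/h)}{nph},\qquad
a_{n,p,h}=\max\Big(h^\gamma,\Big(\frac{\log(1/h)}{nph}\Big)^{1/2},n^{-1/2}\Big),
\]
\[
\bar h=\Big(\frac{\log(np)}{np}\Big)^{\frac1{2\gamma+1}},\qquad
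a_{n,p}=\max\big(p^{-\gamma},\bar h^\gamma,n^{-1/2}\big).
\]

\begin{theorem}\label{thm:upper}
In model \eqref{eq:model} under Assumptions \ref{ass:w}--\ref{ass:d}, for all $n\ge2$ and $h\in(c/p,h_0]$,
\begin{equation}\label{eq:main}
\sup_{Z\in\mathcal P}\E\norm{\hat\Gamma_n(\cdot;h)-\Gamma}\lesssim h^\gamma+n^{-1/2}+\sqrt\rho+\rho\lesssim a_{n,p,h}\,(1+a_{n,p,h}).
\end{equation}
Thus the risk is $\mathcal O(a_{n,p,h})$ uniformly over any set of triples $(n,p,h)$ on which $a_{n,p,h}$ is bounded. In particular, if $\log p=\mathcal O(n)$ then
\begin{equation}\label{eq:unif}
\sup_{h\in(c/p,h_0]}\,\sup_{Z\in\mathcal P}\,a_{n,p,h}^{-1}\,\E\norm{\hat\Gamma_n(\cdot;h)-\Gamma}=\mathcal O(1).
\end{equation}
With no condition on the growth of $p$, any $h^\star\in(c/p,h_0]$ with $h^\star\simeq\max(c/p,\bar h)$ gives
\begin{equation}\label{eq:rate}
\sup_{Z\in\mathcal P}\E\norm{\hat\Gamma_n(\cdot;h^\star)-\Gamma}=\mathcal O(a_{n,p}).
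\end{equation}
All three bounds also hold with $\mathcal P_{\mathcal G}$ in place of $\mathcal P$.
\end{theorem}

The proof is in Section \ref{sec:pfupper}. The main theorem of \citet{BH} consists of \eqref{eq:unif} and \eqref{eq:rate}, with \eqref{eq:unif} stated without a condition on $p$. The next result, proved in Section \ref{sec:pfsharp}, shows that the condition cannot be omitted.

\begin{proposition}\label{prop:sharp}
Let Assumptions \ref{ass:w} and \ref{ass:d} hold, let $Z=0$, and let the errors be i.i.d.\ $\mathcal N(0,\sigma_0^2)$ with $\sigma_0>0$. Then $\E\norm{\hat\Gamma_n(\cdot;h)-\Gamma}\gtrsim\rho$ for all $h\in(c/p,h_0]$.
\end{proposition}

\begin{remark}[The growth condition]
Suppose that $\log(p)/n\to\infty$ along a subsequence, and take $h=2c/p$. Then $\rho\to\infty$ while $a_{n,p,h}\le\max(1,\sqrt\rho)$. By Proposition \ref{prop:sharp}, \eqref{eq:unif} fails for Gaussian errors, whichever admissible weights are used. So Theorem \ref{thm:upper} gives \eqref{eq:unif} for exactly those sequences $p=p_n$ for which the assumptions imply it. The original proof treats such large $p$ by discarding design points, which changes the estimator. The correction only concerns bandwidths for which $a_{n,p,h}$ diverges. If the estimator is truncated to $[-L,L]$, its error does not increase and is at most $2L$, and then \eqref{eq:main} gives \eqref{eq:unif} for all $p$.
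\end{remark}

\subsection{Lower bounds}

The rate \eqref{eq:rate} is optimal for every design. This result is also due to \citet{BH}.

\begin{theorem}\label{thm:lower}
If the errors in \eqref{eq:model} are i.i.d.\ $\mathcal N(0,\sigma_0^2)$ with $\sigma_0>0$, independent of the $Z_i$, then
\[
\liminf_{n,p\to\infty}\ \inf_{\hat G}\ \sup_{Z\in\mathcal P_{\mathcal G}}a_{n,p}^{-1}\,\E\norm{\hat G-\Gamma}>0,
\]
where $\hat G$ ranges over all estimators.
\end{theorem}

The proof in Section \ref{sec:pflower} keeps their rank-one hypotheses. It avoids their computations with inverses and determinants of covariance matrices by revealing the latent scores. This standard use of the data-processing inequality appears for functional data in, for example, \citet{GS}.

\section{Conclusions and discussion}\label{sec:disc}

The proof explains why the rate is univariate. The errors enter through about $nph$ martingale increments, each of size about $(nph)^{-1}$. The coefficient of an increment is a local average of signal and earlier noise, and these two need not be separated. We therefore do not see that products of two errors have a smaller variance than products of an error and a process value, but the theorem does not need this fact. Sub-Gaussianity of the errors is used only in Lemma \ref{lem:mart}, and H\"older continuity of the paths is needed only for the error-free term. The central limit theorem of \citet{BH} and their extensions to derivatives and asynchronous designs are not treated here.

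\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pfupper}

Collect the values at the $j$th design point in the vectors $u_j=(Z_i(x_j))_{i\le n}$ and $\epsilon_j=(\epsilon_{i,j})_{i\le n}$. Let $P$ be the orthogonal projection of $\R^n$ onto the vectors whose coordinates sum to zero. Since $P$ annihilates constant vectors,
\[
(n-1)\,z_{j,k}=\ip{P(u_j+\epsilon_j)}{u_k+\epsilon_k}.
\]
Let $\tilde\Gamma_n$ be the sample covariance kernel of the paths $Z_1,\dots,Z_n$, so that $(n-1)\tilde\Gamma_n(x_j,x_k)=\ip{Pu_j}{u_k}$. For an array $\alpha=(\alpha_{j,k})_{j<k}$ define the linear form
\[
S(\alpha)=\sum_{j<k}\alpha_{j,k}\big(\ip{P(u_j+\epsilon_j)}{\epsilon_k}+\ip{Pu_k}{\epsilon_j}\big).
\]
Then $\hat\Gamma_n(v;h)-\Gamma(v)$ equals
\begin{equation}\label{eq:dec}
\underbrace{\sum_{j<k}w_{j,k}(v)\Gamma(x_j,x_k)-\Gamma(v)}_{A_1(v)}
+\underbrace{\sum_{j<k}w_{j,k}(v)(\tilde\Gamma_n-\Gamma)(x_j,x_k)}_{A_2(v)}
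+\underbrace{\frac{S(w(v))}{n-1}}_{A_3(v)}.
\end{equation}
Write $\E_\epsilon$ for the expectation given $Z_1,\dots,Z_n$, and put $R=\max_j|u_j|$.

\begin{lemma}[Exponential moment of the error term]\label{lem:mart}
Let $N>0$ and $\card J\le N$. Suppose that $|\alpha_{j,k}|\le N^{-2}$, and that $\alpha_{j,k}=0$ unless $j,k\in J$. Then
\[
\E_\epsilon\, e^{tS(\alpha)}\le\exp\Big(\frac{2K^2t^2(R^2+2K^2n)}{N}\Big)\qquad\text{for }|t|\le\frac N{4K^2}.
\]
\end{lemma}

\begin{proof}
Sorting each term by the last error vector it contains gives
\[
S(\alpha)=\sum_{k\in J}\ip{\epsilon_k}{Pb_k},\qquad
b_k=\sum_{j:\,j<k}\alpha_{j,k}(u_j+\epsilon_j)+\sum_{j:\,j>k}\alpha_{k,j}u_j .
\]
The triangle inequality gives $|b_k|\le N^{-2}\sum_{j\in J}(R+|\epsilon_j|)$. Hence, by Cauchy--Schwarz,
\begin{equation}\label{eq:V}
V:=\sum_{k\in J}|b_k|^2\le\frac{2R^2}N+\frac2{N^2}\sum_{j\in J}\sum_{i=1}^n\epsilon_{i,j}^2 .
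\end{equation}
Given the $Z_i$, the vector $b_k$ is a function of $\epsilon_1,\dots,\epsilon_{k-1}$, and $|Pb_k|\le|b_k|$. By Assumption \ref{ass:e},
\[
\E_\epsilon\big[\exp\big(2t\ip{\epsilon_k}{Pb_k}-2K^2t^2|b_k|^2\big)\,\big|\,\epsilon_1,\dots,\epsilon_{k-1}\big]\le1 .
\]
Integrating out $\epsilon_p,\dots,\epsilon_1$ in turn yields $\E_\epsilon\exp(2tS(\alpha)-2K^2t^2V)\le1$. By Cauchy--Schwarz again,
\begin{equation}\label{eq:CS}
\E_\epsilon\,e^{tS(\alpha)}=\E_\epsilon\big[e^{tS(\alpha)-K^2t^2V}e^{K^2t^2V}\big]\le\big(\E_\epsilon\,e^{2K^2t^2V}\big)^{1/2}.
\end{equation}
Let $s=4K^2t^2/N^2$, so that $2sK^2\le1/2$. With an independent standard normal variable $g$,
\[
\E\, e^{s\epsilon_{i,j}^2}=\E\, e^{\sqrt{2s}\,g\,\epsilon_{i,j}}\le\E\, e^{sK^2g^2}=(1-2sK^2)^{-1/2}\le e^{2sK^2}.
\]
The double sum in \eqref{eq:V} has at most $nN$ independent terms. So the right side of \eqref{eq:CS} is at most $\exp(2K^2t^2R^2/N+sK^2nN)$, which is the claim.
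\end{proof}

\begin{lemma}[Chaining]\label{lem:chain}
Let $F$ be a process on $T$ with continuous paths, let $h,\beta\in(0,1]$ and $D\ge0$. Suppose that $\E e^{\xi}\le e^D$ and $\E e^{-\xi}\le e^D$ for each of the variables
\begin{equation}\label{eq:xi}
\xi=F(v),\qquad \xi=\frac{F(v)-F(v')}{(\norm{v-v'}/h)^\beta},\qquad v\ne v'\in T.
\end{equation}
Then $\E\norm F\le C_\beta\,(D+\log(e/h))$, where $C_\beta$ depends only on $\beta$.
\end{lemma}

\begin{proof}
For any $q$ of these variables, Jensen's inequality gives
\[
\E\max_{l\le q}|\xi_l|\le\log\sum_{l\le q}\E\big[e^{\xi_l}+e^{-\xi_l}\big]\le D+\log(2q).
\]
For $r\ge0$, let $\pi_r$ round both coordinates down to integer multiples of $2^{-r}h$. It maps $T$ into $T$ and takes at most $4^{r+1}h^{-2}$ values there. By continuity,
\[
F(v)=F(\pi_0v)+\sum_{r\ge1}\big(F(\pi_rv)-F(\pi_{r-1}v)\big).
\]
The point $\pi_{r-1}v$ is determined by $\pi_rv$, and $\norm{\pi_rv-\pi_{r-1}v}\le2^{-r}h$. So for each $r\ge0$ the $r$th term is bounded, uniformly in $v$, by $2^{-r\beta}$ times the maximum of at most $4^{r+1}h^{-2}$ variables $|\xi|$. Therefore
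\[
\E\norm F\le\sum_{r\ge0}2^{-r\beta}\big(D+\log(2\cdot4^{r+1}h^{-2})\big)\le C_\beta\big(D+\log(e/h)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Example \ref{ex:gauss} it suffices to consider $Z\in\mathcal P$. Put $H_i=|Z_i(0)|+M_i$, with $M_i$ as in \eqref{eq:paths}. Then $H_i$ bounds both $\norm{Z_i}$ and the $\beta_0$-H\"older constant of $Z_i$, and $\E H_i^4\le8C_Z$. By (W2), (W3) and Assumption \ref{ass:d},
\begin{equation}\label{eq:l1}
\sum_{j<k}|w_{j,k}(v)|\le C_1C_3^2 .
\end{equation}
We bound the three terms in \eqref{eq:dec}.

\smallskip
\emph{i) The bias.} Let $Q_v$ be the Taylor polynomial of $\Gamma_{|T}$ of degree $\zeta$ at $v$. Since $T$ is convex, $|\Gamma(v')-Q_v(v')|\lesssim\norm{v'-v}^\gamma$ for $v'\in T$. By (W1) we have $A_1(v)=\sum_{j<k}w_{j,k}(v)(\Gamma-Q_v)(x_j,x_k)$. Now (W2) and \eqref{eq:l1} give $\norm{A_1}\lesssim h^\gamma$.

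\smallskip
\emph{ii) The processes.} By \eqref{eq:l1}, $\norm{A_2}\lesssim\norm{\tilde\Gamma_n-\Gamma}$. The sample covariance $\tilde\Gamma_n$ is the average over all pairs $i\ne l$ of
\[
f_{i,l}(x,y)=\tfrac12\big(Z_i(x)-Z_l(x)\big)\big(Z_i(y)-Z_l(y)\big).
\]
With $m$ the integer part of $n/2$, it is therefore also the average of $m^{-1}\sum_{i\le m}f_{\tau(2i-1),\tau(2i)}$ over all permutations $\tau$ of $\{1,\dots,n\}$. These sums all have the same law, and the functions $f_i=f_{2i-1,2i}$ are i.i.d.\ with mean $\Gamma$. Take independent copies $f_i'$ and independent uniform signs $\eta_i$. By Jensen's inequality and the symmetry of $f_i-f_i'$,
\[
m\,\E\norm{\tilde\Gamma_n-\Gamma}
\le\E\Big\lVert\sum_{i\le m}(f_i-\Gamma)\Big\rVert_\infty
\le\E\Big\lVert\sum_{i\le m}\eta_i(f_i-f_i')\Big\rVert_\infty
\le2\sqrt m\,\E\norm F,
\]
where $F=m^{-1/2}\sum_{i\le m}\eta_if_i$.

Both $\norm{f_i}$ and the $\beta_0$-H\"older constant of $f_i$ are at most $U_i=(H_{2i-1}+H_{2i})^2$. Condition on the $Z_i$, and use the scale $1$ in place of $h$ and $\beta=\beta_0$ in \eqref{eq:xi}. Each $\xi$ then has the form $m^{-1/2}\sum_i\eta_id_i$ with $|d_i|\le U_i$. Since $\cosh x\le e^{x^2/2}$, Lemma \ref{lem:chain} applies with $D=(2m)^{-1}\sum_iU_i^2$. Averaging over the $Z_i$ gives $\E\norm F\lesssim1+\E U_1^2\lesssim1$. Hence $\E\norm{A_2}\lesssim n^{-1/2}$.

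\smallskip
\emph{iii) The errors.} Put $N=4C_3\,ph$, $B=16C_3^2\max(C_1,C_2)$ and $\ell=\log(e/h)$. For distinct $v=(x,y)$ and $v'=(x',y')$ in $T$, consider the arrays
\[
\frac{w(v)}B\qquad\text{and}\qquad\frac{w(v)-w(v')}{B\,\norm{v-v'}/h}.
\]
By (W2)--(W4) and Assumption \ref{ass:d}, both satisfy the hypotheses of Lemma \ref{lem:mart} with $J=J(x)\cup J(y)\cup J(x')\cup J(y')$. Fix $0<t\le N/(4K^2)$. Since $S$ is linear, Lemma \ref{lem:chain} applies, conditionally on the $Z_i$, to the continuous process $v\mapsto tS(w(v))/B$, with $\beta=1$ and $D=2K^2t^2(R^2+2K^2n)/N$. As $\E R^2\le\sum_i\E H_i^2\lesssim n$, averaging over the $Z_i$ gives
\[
\E\sup_{v\in T}|S(w(v))|\lesssim\frac{tn}N+\frac\ell t .
\]
For $t=\min\big(\sqrt{N\ell/n},\,N/(4K^2)\big)$ the right side is at most $2\sqrt{n\ell/N}+4K^2\ell/N$. Dividing by $n-1$ yields $\E\norm{A_3}\lesssim\sqrt\rho+\rho$.

\smallskip
This proves the first inequality in \eqref{eq:main}. The second holds because $ph>c$ implies $\rho\le(1+c^{-1})a_{n,p,h}^2$. Next, $\log(1/h)/(nph)\le\log(p/c)/(cn)$, so $a_{n,p,h}$ is bounded if $\log p=\mathcal O(n)$, and \eqref{eq:unif} follows. Finally, for $h=h^\star$ we have $\rho\lesssim\log(np)/(np\bar h)=\bar h^{2\gamma}\le1$, which gives \eqref{eq:rate}.
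\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{sec:pfsharp}

\begin{proof}
Let $y_1,\dots,y_q$ be the integer multiples of $3h$ in $[0,1]$, so that $q\ge\max(1,1/(3h))$. The sets $J(y_l)$ are disjoint. Their cardinalities $N_l$ satisfy $0<N_l\le C_3ph$ by (W1), (W2) and Assumption \ref{ass:d}. Fix a unit vector $\nu$ with $P\nu=\nu$. The variables
\[
g_l=\frac1{\sigma_0\sqrt{N_l}}\sum_{j\in J(y_l)}\ip\nu{\epsilon_j},\qquad l=1,\dots,q,
\]
are independent and standard normal. The residuals $\epsilon_j-\sigma_0N_l^{-1/2}g_l\,\nu$, $j\in J(y_l)$, are centered and uncorrelated with $g=(g_1,\dots,g_q)$, hence jointly independent of $g$. For $j<k$ in $J(y_l)$, it follows that $\E[\ip{P\epsilon_j}{\epsilon_k}\mid g]$ equals $\sigma_0^2g_l^2/N_l$ plus a constant. Its mean is zero, so it equals $\sigma_0^2(g_l^2-1)/N_l$. The weights at $(y_l,y_l)$ are supported on these pairs and sum to one, whence
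\[
\E\big[\hat\Gamma_n(y_l,y_l;h)\mid g\big]=\frac{\sigma_0^2\,(g_l^2-1)}{(n-1)N_l}.
\]
Since $\Gamma=0$, Jensen's inequality gives
\[
\E\norm{\hat\Gamma_n(\cdot;h)-\Gamma}\ge\frac{\sigma_0^2}{C_3\,nph}\,\E\max_{l\le q}|g_l^2-1| .
\]
The last expectation is positive for every $q$ and asymptotic to $2\log q$. It is thus $\gtrsim\log(eq)\gtrsim\log(e/h)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}

We use the standard reduction to testing \citep[Chapter 2]{Tsy}. If finitely many kernels are at mutual distance at least $2\Delta$, the maximal risk of any estimator is at least $\Delta$ times the minimax probability of error in testing between the corresponding laws. For two laws this probability is at least $\frac14\exp(-\KL(\PP_1\Vert\PP_0))$. For $q\ge2$ laws $\PP_1,\dots,\PP_q$ and any reference law $\PP_0$, Fano's inequality bounds it from below by
\begin{equation}\label{eq:fano}
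1-\frac{q^{-1}\sum_l\KL(\PP_l\Vert\PP_0)+\log2}{\log q}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may take $\mu=0$. For a function $\phi\ge0$, let $\PP_\phi$ be the law of the data when
\[
Z_i(x)=\theta\,W_i\,(1+\phi(x)),\qquad\text{so that}\qquad\Gamma_\phi(x,y)=\theta^2(1+\phi(x))(1+\phi(y)).
\]
Here the $W_i$ are independent and standard normal, and $\theta>0$ is a small constant. Fix a smooth function $\psi:\R\to[0,1]$ that vanishes outside $(0,1)$ and has $\psi(1/2)=1$. We use constants $\phi\in[0,1]$ and the bumps $\phi_l(x)=q^{-\gamma}\psi(qx-l+1)$, $l=1,\dots,q$. Their $\gamma$-H\"older norms are bounded uniformly in $q$ and $l$. By the product rule, all these processes lie in $\mathcal P_{\mathcal G}$ if $\theta$ is small. Evaluating on the diagonal at the centers of the bumps shows that $\Gamma_0,\Gamma_{\phi_1},\dots,\Gamma_{\phi_q}$ are at mutual distance at least $2\theta^2q^{-\gamma}$.

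\smallskip
\emph{The term $p^{-\gamma}$.} Take $q=p+1$. Some $\phi_l$ vanishes at every design point, and then $\PP_{\phi_l}=\PP_0$. The risk is therefore $\gtrsim p^{-\gamma}$.

\smallskip
\emph{The term $\bar h^\gamma$.} Take $q=\lceil1/\bar h\rceil$. Adding the $W_i$ to the data can only increase the Kullback--Leibler divergence, and given the $W_i$ the model is a Gaussian shift. Since $\sum_l\phi_l^2\le q^{-2\gamma}$,
\[
\frac1q\sum_{l=1}^q\KL(\PP_{\phi_l}\Vert\PP_0)\le\frac{n\theta^2}{2\sigma_0^2\,q}\sum_{l=1}^q\sum_{j=1}^p\phi_l(x_j)^2\le\frac{\theta^2\,np}{2\sigma_0^2\,q^{2\gamma+1}}\le\frac{\theta^2}{2\sigma_0^2}\log(np).
\]
For large $np$ we have $q\ge16$ and $\log(np)\le(2\gamma+2)\log q$. So \eqref{eq:fano} is at least $1/2$ if $\theta^2\le\sigma_0^2/(4\gamma+4)$, and the risk is $\gtrsim q^{-\gamma}\gtrsim\bar h^\gamma$.

\smallskip
\emph{The term $n^{-1/2}$.} Take the constant $\phi=n^{-1/2}$, so that $\norm{\Gamma_\phi-\Gamma_0}\ge2\theta^2n^{-1/2}$. Under both laws the data arise in the same way from the $n$ normal variables $Z_i(0)$, by adding independent noise. Hence
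\[
\KL(\PP_\phi\Vert\PP_0)\le\frac n2\big((1+\phi)^2-1-2\log(1+\phi)\big)\le n\phi^2=1,
\]
and the risk is $\gtrsim n^{-1/2}$.
\end{proof}

\end{document}
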